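# AN EXPONENTIAL BARRIER TO ACQUIRING INFERENCE FROM FINAL ANSWERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that can execute an inference procedure need not be able to acquire it from final answers. We prove this for in-context tasks whose $D$ features are drawn from the same prior as the labelling rule. The network applies a trainable, Gaussian-initialised linear embedding to each token and may then perform any computation. For every task prior, under an explicit width condition, polynomially many noisy SGD steps on the outcome reward give a non-negligible advantage only if the optimal label-additive predictor has one. For latent parity at rank $r$, training therefore needs $2^{\Omega(r)}$ steps at every width up to order $D^2/r$. A similar bound holds for Langevin dynamics on the squared loss. These bounds are unconditional, although the target is a single known polynomial-time function. Process supervision instead teaches a recurrent network of this kind to perform elimination in polynomial time, with $O(r)$ supports and transfer to unseen ranks. At width of order $D^2\log r$, no architecture-independent barrier exists.

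## 1 INTRODUCTION

In-context parity is a standard failure case for learned inference (Bhattamishra et al., 2024). Anonymous (2026) isolates this failure using latent parity tasks under random binary embeddings. Gaussian elimination attains low risk with $O(r)$ supports, whereas predictors that are additive in the support labels need $\Theta(2^r)$. In that study, final-answer training recovers almost none of this gap by rank six, while supervising elimination steps recovers much of it.

The study leaves the cause open. Its lower bound concerns one analytic attention block with label-independent scores, and assumes that training stays in a prescribed region. This raises the question: *can final answers teach an inference procedure to a network that is able to execute it?*

The usual tools do not answer it. The parity changes in every episode, so training has no secret to find. Its target is one public algorithm, which a statistical-query learner could simply output. Circuit lower bounds do not apply either, since recurrent networks can run elimination.

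We answer the question through the one layer that reads the features, leaving the rest of the network unrestricted. Our contributions are:

- **A criterion for every task prior.** Under random representations, the label-additive level of the interaction hierarchy decides whether outcome-trained networks can beat guessing (Theorem 3 and Corollary 4).
- **Exponential lower bounds at any depth.** Latent parity needs exponential training time under outcome rewards and under squared-loss Langevin dynamics (Corollary 5 and Theorem 6). The quadratic dependence of the permitted width on $D$ cannot be improved (Proposition 7).
- **A matched separation from process supervision.** With the same network, initialisation and hyperparameters, supervising the steps succeeds in polynomial time. Rank-two training already suffices for higher ranks (Theorem 8 and Corollary 9).

## 2 RELATED WORK

**Hidden targets and symmetry.** Statistical-query and cross-predictability bounds hide the target in a large family (Kearns, 1998; Abbe & Sandon, 2020). Equivariance extends them to a fixed target with a hard orbit (Abbe & Boix-Adserà, 2022; Abbe et al., 2024). Here, one predictor has constant advantage under every rotation of the features (Proposition 7), so the orbit is not hard. Barzilai & Shamir (2026) also allow general networks behind a linear layer, in lower bounds for vanilla SGD on multi-index targets.

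**Fixed targets.** The closest results are those of Shoshani & Shamir (2025) and Abbe et al. (2025). They show that noisy gradient descent on the correlation loss cannot learn a fixed high-degree parity with one hidden ReLU layer. The former also treat the squared loss for a single neuron. The latter give a criterion for general networks, conditional on a gradient-alignment bound, and note an extension to sufficiently large batches. We follow their strategy of comparing training with a signal-free process, the junk flow of Abbe & Sandon (2020). We add an alignment bound valid for every computation after the embedding, a comparison valid at batch size one, and a squared-loss bound at any depth.

**Process supervision.** Intermediate targets make a hidden parity learnable (Wies et al., 2023; Kim & Suzuki, 2025), and can reduce the learning of a computation to linear prediction (Malach, 2024). Our positive result uses that reduction. Its teacher adapts the elimination construction of Anonymous (2026, Theorem 12).

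**Mathematical tools.** The alignment bound combines Lindeberg replacement, soft covering (Wyner, 1975), the spiked Wishart second moment (Perry et al., 2018), and the small-ball method (Koltchinskii & Mendelson, 2015). The minibatch argument is a discrete Gaussian analogue of the perturbation method of Cordes (1956). For Langevin dynamics we bound the law of training by a Gibbs measure, as Harel et al. (2025) do to study generalisation.

## 3 TASK PRIORS AND LEARNERS

### 3.1 Random representations and additive opportunity

Let $\Pi$ be any prior on sign-valued functions of a random latent input. An episode has independent latent inputs $U_1,\dots,U_n,U_{\rm q}$ with a common law, and independent functions $f_0,f_1,\dots,f_D\sim\Pi$. Its tokens and labels are

$$X_i=(f_1(U_i),\dots,f_D(U_i))\in\{\pm1\}^D,\qquad Y_i=f_0(U_i).$$

The representation is *fresh* if $f_1,\dots,f_D$ are redrawn in every episode. It is *shared* if they are drawn once, independently of the learner, and kept for training and evaluation.

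Following Anonymous (2026), let $\mathcal V_1$ contain the predictors $a(U)+\sum_i b_i(U)Y_i$, whose coefficients may use all latent inputs. Their optimal squared risk is $1-(I_0+I_1)$, and we call $I_0+I_1$ the *additive opportunity*. Throughout, $\alpha$ is any number with

$$I_0+I_1\le\alpha,\qquad L:=\log(1/\alpha)\in[1,n].$$

**Latent parity.** Take $U$ uniform on $\mathbb F_2^r$ and $f(U)=(-1)^{\langle z,U\rangle}$ with $z$ uniform. Then $X_i$ encodes $U_iG$ for a uniform $G\in\mathbb F_2^{r\times D}$. The Bayes risk is at most $2^{r-n}$ when $G$ has full rank, and $I_0+I_1\le(n+1)2^{-r}$ (Anonymous, 2026, Theorem 6). That work conditions on full rank. This removes an event of probability at most $2^{r-D}$, and changes none of our asymptotic conclusions when $D\ge2r$.

### 3.2 An unrestricted processor behind a linear embedding

The parameters are $\theta=(W,\phi)$, with $W\in\mathbb R^{d\times D}$ and $\phi$ of any finite dimension. The network's *view* is

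$$(\phi,\ WX_1,\dots,WX_n,\ WX_{\rm q},\ Y_1,\dots,Y_n).$$

A *processor* is any measurable function of the view and an independent random seed, with output $F\in[-1,1]$. It may use label-dependent attention, positional encodings, recurrence, sampled chains of thought, or a built-in linear solver. Its *advantage* is $J(\theta)=\mathbb E[Y_{\rm q}F]$, so its squared risk satisfies $R(\theta)\ge1-2J(\theta)$.

**Definition 1 (Admissible directions).** A direction in parameter space is $\Gamma$-admissible if it has the form

$$V=\Big(\sum_i\delta_iX_i^\top,\ v\Big),\qquad \sqrt D\sum_i\|\delta_i\|+\|v\|\le\Gamma,$$

where $i$ ranges over all tokens, and $\delta_i,v$ are measurable functions of the view and the seed.

Backpropagation gives $\nabla_\theta F$ this form. It does the same for the policy-gradient direction $F\nabla_\theta\log\Pr_\theta(\text{trace})$. In both cases $\mathbb E[Y_{\rm q}V]=\nabla J$. Clipping $(\delta,v)$ enforces the norm bound while preserving the form.

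For an even integer $m\ge2$ and a sufficiently large absolute constant $C_0$, the *width condition* is

$$D\ge C_0m^2n\big(1+\sqrt{d/L}\big).\tag{$\mathrm W_m$}$$

The symbols $c,C$ denote positive absolute constants.

## 4 WHAT CAN FINAL ANSWERS TEACH?

### 4.1 Typical embeddings carry almost no signal

**Proposition 2 (Alignment bound).** *Let $\theta\sim\mathcal N(0,s^2I)$ for any $s>0$, and put $\Delta=3D\alpha^{1/8}$. Under fresh representations and $(\mathrm W_m)$, every processor and every $\Gamma$-admissible direction satisfy*

$$\big(\mathbb E_\theta|J(\theta)|^m\big)^{1/m}\le\Delta,\qquad \big(\mathbb E_\theta\|\mathbb E[Y_{\rm q}V\mid\theta]\|^m\big)^{1/m}\le2\Gamma\Delta.$$

*For shared representations the same holds with $m=2$, where the inner expectations condition on the features and the outer ones also average over them.*

Each feature reaches the processor added to all the others, whose Gaussian weights act as noise. At this noise level, a feature drawn from $\Pi$ is indistinguishable from independent signs. Replacing the features one at a time then removes their dependence on the latent inputs. No noise is added to the data or the activations. Appendices A and B give the proof.

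### 4.2 Outcome rewards

*Outcome training* starts from $\theta_0\sim\mathcal N(0,s_0^2I)$, with $s_0>0$, and updates all parameters by

$$\theta_{t+1}=(1-\lambda_t)\theta_t+\eta_t\Big(\frac1b\sum_{k=1}^b g_{t,k}+\sigma\xi_t\Big),\tag{1}$$

where the $\xi_t$ are independent standard Gaussian vectors. Given the past, the $g_{t,k}$ are independent, with a law determined by $t$, $\theta_t$ and any shared features. They have norm at most $\Gamma$ and mean $M_t(\theta_t)=\mathbb E[Y_{\rm q}V_t\mid\theta_t]$, for some $\Gamma$-admissible $V_t$.

This covers policy gradient on answer correctness, with or without baselines. It also covers the correlation, hinge and absolute losses, which agree up to a constant for $F\in[-1,1]$.

The schedules are deterministic, with $0\le\lambda_t\le1/4$ and $0<\eta_{t+1}\le2\eta_t$. Define

$$s_{t+1}^2=(1-\lambda_t)^2s_t^2+\eta_t^2\sigma^2,\qquad \kappa_t=\frac{\eta_t^2\sigma^2}{s_{t+1}^2},\qquad Q=\frac{\max_{t\le T}\kappa_t}{\min_{t\le T}\kappa_t}.$$

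A constant step without weight decay has $Q\le T+1$. More generally, $Q$ is polynomial whenever $T,s_0,\eta_t^{\pm1}$ and $\sigma^{\pm1}$ are polynomially bounded.

**Theorem 3 (Outcome-training barrier).** *Assume $(\mathrm W_2)$ and $\sigma\ge10\Gamma/\sqrt b$. For every prior and every processor, under fresh or shared representations,*

$$\mathbb E\max_{t\le T}|J(\theta_t)|\le6(T+1)\sqrt{bQ}\;D\,\alpha^{1/8}.$$

The noise condition does not depend on $T$. Any inverse-polynomial noise level is allowed at polynomial batch size when $\Gamma$ is polynomial, and batch size one is allowed at $\sigma=10\Gamma$.

The difficulty is that minibatch fluctuations depend on the parameters. Over a long run they could steer training towards rare embeddings, even without a mean gradient. Appendix C rules this out: with the mean gradient removed, the parameter density stays bounded in Gaussian $L^2$ on average over time.

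Call a quantity *negligible* if it is $r^{-\omega(1)}$.

**Corollary 4 (The additive level decides weak prediction).** *Consider priors indexed by $r$, with $n\ge r$ and $Cn\sqrt d\le D\le\mathrm{poly}(r)$. The following are equivalent:*

1. *The additive opportunity is negligible.*
2. *For every processor and every training run covered by Theorem 3 with polynomial $T,b,Q$, the quantity $\mathbb E\max_t|J(\theta_t)|$ is negligible.*

When the first statement fails, a fixed label-additive processor already violates the second at initialisation. When it holds, no amount of higher-order opportunity helps.

**Corollary 5 (Latent parity).** *Let $n=2r$, $Cr\le D\le2^{o(r)}$ and $d\le cD^2/r$. Outcome training with $\sigma\ge10\Gamma/\sqrt b$ reaches constant expected advantage only if $(T+1)\sqrt{bQ}\ge2^{r/8-o(r)}$.*

This is Theorem 3 with $\alpha=(2r+1)2^{-r}$. The width may exceed the input dimension.

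### 4.3 Squared loss

The squared loss contains the term $\mathbb EF^2$, which moves the parameters even without label information. We control it for Langevin dynamics at temperature $\tau>0$,

$$d\theta_t=-\nabla R(\theta_t)\,dt-\tau s^{-2}\theta_t\,dt+\sqrt{2\tau}\,dB_t.\tag{2}$$

Let $F$ be deterministic, with bounded continuous second derivatives in $\theta$ and a $\Gamma$-admissible gradient. Suppose $F=0$ whenever a block $a\in\mathbb R^p$ of $\phi$, the output head, is zero. Initialise $a$ from $\mathcal N(0,s_a^2I)$ with $s_a^{-2}\ge s^{-2}+2\Gamma^2/\tau$. Initialise all other coordinates independently from $\mathcal N(0,s^2)$.

**Theorem 6 (Squared-loss barrier).** *Assume fresh representations and $(\mathrm W_m)$ for some even $m\ge\max\{2,\,16p\log(s/s_a)/L\}$. Then, for all $t\ge0$,*

$$\mathbb ER(\theta_t)\ge1-9D\alpha^{1/16}\big(1+\Gamma\sqrt{t/\tau}\big).$$

For latent parity, take $n=2r$ and $d,p=O(r)$, with $\Gamma$, $1/\tau$ and $s/s_a$ polynomial. Then $D=O(r\log^2r)$ suffices for a $2^{\Omega(r)}$ time bound. Appendix D gives the proof.

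## 5 THE ROLE OF WIDTH AND REPRESENTATION

A sufficiently wide random embedding reveals exact Hamming distances, whose low-order bits contain linear relations between tokens.

**Proposition 7 (Quadratic width suffices).** *For latent parity with $n\ge r+6$, $D\ge r$ and $d\ge CD^2\log n$, some polynomial-time processor has $\mathbb EJ(\theta_0)\ge1/4$. It uses only the labels and the pairwise distances between embedded tokens. For the canonical embedding $G=[I_r\ 0]$, width $d\ge Cr^2\log(n/\epsilon)$ gives the same processor expected advantage at least $1-2^{r-n+2}-\epsilon$.*

At $n=2r$, the largest width admitting an architecture-independent barrier therefore lies between orders $D^2/r$ and $D^2\log r$.

The result also separates representations. Take $D=r^2$ and $d=\lceil Cr^2\log r\rceil$. The same network is nearly Bayes-optimal on canonical inputs without training, yet subexponential outcome training leaves it near chance under random embeddings. For full-rank embeddings, the two Bayes problems are identical. Appendix E gives the proof.

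## 6 PROCESS SUPERVISION REMOVES THE BARRIER

We use a recurrent network of width $d\le D$ whose token states are $v_i\in\{\pm1\}^{d+1}$. To *sample with score* $x$ means to draw $+1$ with probability $1/(1+e^{-\beta x})$, and $-1$ otherwise.

1. **Read.** Sample the first $d$ coordinates of $v_i$ with scores $WX_i$. The last coordinate is $Y_i$ for a support and $+1$ for the query.
2. **Attend.** Select support $i$ with probability proportional to $e^{\beta\langle u,v_i\rangle}$, and broadcast $\pi=(v_{i,2},\dots,v_{i,d+1})$.
3. **Update.** Every token resamples its first $d$ coordinates with scores $A\psi(v_i,\pi)$ and sets the last to $+1$. Here $\psi$ lists all multilinear monomials of degree at most three.

After $d$ rounds of steps 2–3, the output is $v_{{\rm q},1}$. The $P=O(dD+d^4)$ parameters $(W,u,A)$ are initialised randomly and trained together.

The teacher reads the first $d$ features. It selects the first support with $v_{i1}=-1$, or support one if there is none, and updates

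$$v'_{ik}=v_{i,k+1}\,\frac{1+v_{i1}+(1-v_{i1})\pi_k}{2},\qquad k\le d.\tag{3}$$

The *process loss* is half the summed squared error of all scores, evaluated on the teacher's states. Their targets are the read bits, the signs $-v_{i1}$ for attention, and the bits (3).

**Theorem 8 (Acquisition and rank transfer).** *Train on fresh latent parity at any rank $r_0\ge2$ with $n_0\ge2$ supports. Use (1) with $b=1$, no weight decay, and $g_{t,1}$ the negative process gradient. For any $\sigma,s_0>0$ and $\epsilon\in(0,1)$, there are a constant step $\eta$ and a horizon $T$, with $1/\eta$ and $T$ polynomial in $D,n_0,\sigma,s_0,1/\epsilon$, such that the following holds with probability at least $1-\epsilon$. Simultaneously for all test ranks $r$ and support sizes $n$, the autonomous network has*

$$R(\theta_T)\le4\big(2^{r-n}+2^{r-d}+(n+1)(d+1)^2e^{-\beta/2}\big).$$

Fresh features make two independent latent rows look like uniform sign vectors, even at rank two. They therefore identify the transition on every state, which gives transfer in rank.

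**Corollary 9 (Matched separation).** *Take $n=d=\beta=2r$, $D=Cr$ and $b=s_0=1$, with no weight decay. There are a polynomial $\sigma$ and an inverse-polynomial $\eta$ such that, on fresh rank-$r$ episodes:*

- *process training reaches risk $2^{-\Omega(r)}$ in $\mathrm{poly}(r)$ steps with probability at least $0.99$;*
- *outcome policy gradient has expected advantage at most $2^{-\Omega(r)}$ for $2^{\Omega(r)}$ steps.*

Appendix F proves both statements.

## 7 DISCUSSION

The interaction hierarchy was introduced to measure what a context makes statistically possible. Under random representations, its additive level also limits acquisition. If that level is negligible, depth, recurrence and chains of thought cannot compensate. Supervising the process avoids the barrier, and the same random features then make the learned transition transferable.

The results have definite limits. They require Gaussian initialisation, injected gradient noise, and access to the features only through $W$. They do not cover noiseless SGD, Adam, or curricula containing easy ranks. The squared-loss result concerns continuous time, a small initial head, and weight decay matched to the initialisation. Finally, the experiments of Anonymous (2026) use $D=12$ and lie outside our width condition. Our theorems establish a barrier for that task family at scale, without identifying the cause of those particular runs.

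## A ADDITIVE OPPORTUNITY AND FEATURE CORRELATIONS

Write $\langle f,f'\rangle=\mathbb E_Uf(U)f'(U)$ and $K(u,u')=\mathbb E_ff(u)f(u')$. The cross-predictability of Abbe & Sandon (2020) is

$$\mathrm{CP}=\mathbb E_{f,f'}\langle f,f'\rangle^2=\mathbb EK(U,U')^2.$$

The additive predictors $\mathbb E_ff(U_{\rm q})$ and $K(U_1,U_{\rm q})Y_1$ have risks $1-\mathbb E\langle f,f'\rangle$ and $1-\mathrm{CP}$. Hence $\mathbb E\langle f,f'\rangle\le\alpha$ and $\mathrm{CP}\le\alpha$. For any nonempty set $A$ of independent latent inputs, it follows that

$$\mathbb E_U\Big(\mathbb E_f\prod_{i\in A}f(U_i)\Big)^2=\mathbb E\langle f,f'\rangle^{|A|}\le\alpha.\tag{4}$$

Also $\mathbb E\langle f,1\rangle^2=\mathbb EK\le\sqrt\alpha$, so

$$\mathbb E|\langle f,1\rangle|+\mathbb E|\langle f,f'\rangle|\le2\alpha^{1/4}.\tag{5}$$

*Proof of Corollary 4.* For (1)⇒(2), apply Theorem 3 with $\alpha=\max\{I_0+I_1,e^{-n}\}$.

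For the converse, we first use a standard dimension argument. Fix the support inputs. As a function of $U_{\rm q}$, an additive predictor lies in a space of dimension at most $n+1$ that does not depend on $f_0$. For an orthonormal basis $(e_k)$ of this space, its risk is at least $1-\sum_k\langle e_k,Ke_k\rangle$. The operator $K$ has squared Hilbert–Schmidt norm $\mathrm{CP}$. Cauchy–Schwarz gives

$$I_0+I_1\le\sqrt{(n+1)\mathrm{CP}}.$$

Now take $F=Y_1\,\mathrm{sign}\big((WX_1)_1(WX_{\rm q})_1\big)$, and put $\widehat K=\langle X_1,X_{\rm q}\rangle/D$. The Gaussian arcsine identity gives

$$\mathbb EJ(\theta_0)=\tfrac2\pi\,\mathbb E\big[K(U_1,U_{\rm q})\arcsin\widehat K\big].$$

Given the latent inputs, $\widehat K$ averages independent signs of mean $K$. Its odd moments are therefore nonnegative combinations of odd powers of $K$. The Taylor coefficients of $\arcsin$ are nonnegative, so keeping the linear term gives

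$$\mathbb EJ(\theta_0)\ge\frac2\pi\mathrm{CP}\ge\frac{2(I_0+I_1)^2}{\pi(n+1)}.\qquad\square$$

## B THE ALIGNMENT BOUND

### B.1 Replacing features by independent signs

Let $\omega$ be a latent variable. Given $\omega$, let $X\in\{\pm1\}^{k\times D}$ have independent columns $c_j\sim\mu_\omega$. Write $\widehat\mu_\omega(A)=\mathbb E_{c\sim\mu_\omega}\prod_{i\in A}c(i)$. Fix an index $j_0$, and form $X^\circ$ by replacing every other column with independent uniform signs.

**Lemma 10.** *Assume $(\mathrm W_m)$, $k\le4n$, and $\mathbb E\widehat\mu_\omega(A)^2\le\alpha$ for every nonempty $A$. For a measurable vector-valued $h$ with $\|h\|\le1$, put*

$$\Phi(W)=\mathbb Eh(\omega,c_{j_0},XW^\top)-\mathbb Eh(\omega,c_{j_0},X^\circ W^\top).$$

*If $W$ is standard Gaussian, then $(\mathbb E\|\Phi(W)\|^m)^{1/m}\le4D^2\alpha^{1/4}$.*

*Proof.* Call $\omega$ regular if $|\widehat\mu_\omega(A)|\le D^{-2}$ whenever $1\le|A|\le4$. By Markov's inequality and $k\le D$, irregularity has probability at most $\min\{1,D^8\alpha\}\le D^2\alpha^{1/4}$. Set $h=0$ on irregular $\omega$. This changes $\Phi$ by at most $2D^2\alpha^{1/4}$.

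**Expanding the moment.** Write $\|\Phi\|^m=\langle\Phi,\Phi\rangle^{m/2}$ as an integral over $m$ independent tables sharing $W$. Each table is integrated against the difference of its two laws. Stack the $j$th columns of the tables into $v_j\in\{\pm1\}^{mk}$, and let $w_j$ be column $j$ of $W$. The integrand is bounded by one. It depends only on $\omega_1,\dots,\omega_m$, on $v_{j_0}$, and on

$$H=\sum_jv_jw_j^\top.$$

Fix regular $\omega_1,\dots,\omega_m$, and telescope each difference one column at a time. This produces at most $D^m$ terms, indexed by $j_1,\dots,j_m\ne j_0$. In each term, column $j_a$ of table $a$ has the signed law $\mu_{\omega_a}-\mathrm{Unif}$. Call these $m$ blocks *marked*. All other blocks are independent, with law $\mu_{\omega_a}$ or $\mathrm{Unif}$. Fix one term and put $\mathcal J=\{j_1,\dots,j_m\}$.

**The other columns supply noise.** Let $S=\sum_{j\notin\mathcal J}v_jv_j^\top$ and $c_0=2^{-19}$. We claim that

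$$\Pr(S\succeq c_0DI)\ge1-e^{-c_0D}.\tag{6}$$

For a unit vector $e$ and $j\notin\mathcal J$, put $Z_j=\langle e,v_j\rangle$. By regularity, every product of between one and four distinct entries of $v_j$ has mean at most $D^{-2}$ in absolute value. Thus

$$\mathbb EZ_j^2\ge1-mkD^{-2}\ge\tfrac12,\qquad \mathbb EZ_j^4\le3+(mk)^2D^{-2}\le4.$$

Paley–Zygmund gives $\Pr(|Z_j|\ge1/2)\ge1/64$. There are at least $D/2$ such columns, so $N(e)=\sum_{j\notin\mathcal J}\min\{|Z_j|,1\}$ has mean at least $D/256$. Symmetrisation and contraction, with independent uniform signs $\varepsilon_j$, give

$$\mathbb E\sup_e\big(\mathbb EN(e)-N(e)\big)\le2\,\mathbb E\Big\|\sum_{j\notin\mathcal J}\varepsilon_jv_j\Big\|\le2\sqrt{Dmk}\le D/1024.$$

One column changes this supremum by at most one. By the bounded-differences inequality, $\inf_eN(e)\ge D/512$ except with probability $e^{-c_0D}$. Since $e^\top Se\ge N(e)^2/D$, this proves (6).

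The marked signed measure has total mass at most $2^m$. The exceptional event therefore contributes at most $2^me^{-c_0D}\le\alpha^{m/4}$, using $L\le n$ and $(\mathrm W_m)$.

**The noise hides the marked blocks.** Fix unmarked blocks for which $S\succeq c_0DI$, and put $\tau=c_0D/m$. Let $y\in\{\pm1\}^{mk}$ collect the marked entries. Given $y$, the matrix $H$ has the same law as

$$\sqrt\tau\sum_{j\in\mathcal J}\big(G_j+v_jw_j^\top/\sqrt\tau\big)+G'.$$

Here the $G_j$ are independent standard Gaussian matrices. The matrix $G'$ is independent of them and of the $w_j$, with independent columns of law $\mathcal N(0,S-|\mathcal J|\tau I)$. Its law does not depend on $y$.

Let $\Lambda_y$ be the joint density of the bracketed matrices relative to standard Gaussian measure. After averaging over $G'$, the integrand is a function of these matrices, bounded by one and independent of $y$. Its signed integral is therefore at most

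$$\Big\|\int\Lambda_y\;d\bigotimes_a(\mu_{\omega_a}-\mathrm{Unif})(y)\Big\|_{L^2}.\tag{7}$$

The densities of Gaussian shifts by $M$ and $M'$ have inner product $e^{\langle M,M'\rangle}$. For independent standard $w,w'\in\mathbb R^d$, we have $\mathbb Ee^{x\langle w,w'\rangle}=(1-x^2)^{-d/2}$. Consequently

$$\langle\Lambda_y,\Lambda_{y'}\rangle=\prod_{j\in\mathcal J}\big(1-\langle v_j,v_j'\rangle^2/\tau^2\big)^{-d/2}.\tag{8}$$

Condition $(\mathrm W_m)$ gives $mk/\tau\le1/2$ and

$$\|\Lambda_y\|^2\le\exp\!\big(dm^5k^2/(c_0D)^2\big)\le e^{mL/2}=\alpha^{-m/2}.$$

Unmarked entries contribute a constant to $\langle v_j,v_j'\rangle$. Thus (8) depends only on the coordinatewise product of $y$ and $y'$. It follows that the Walsh coefficients $\widehat\Lambda(A_1,\dots,A_m)\in L^2$ of $y\mapsto\Lambda_y$ are orthogonal. Their squared norms sum to $\|\Lambda_y\|^2$, and depend on neither the $\omega_a$ nor the unmarked blocks. The square of (7) equals

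$$\sum_{A_1,\dots,A_m\ne\emptyset}\|\widehat\Lambda(A_1,\dots,A_m)\|^2\prod_a\widehat\mu_{\omega_a}(A_a)^2.$$

Its mean over the independent $\omega_a$ is at most $\alpha^{-m/2}\alpha^m$. Hence (7) has mean at most $\alpha^{m/4}$.

Summing over all terms gives $\mathbb E\|\Phi\|^m\le2D^m\alpha^{m/4}$. Taking the $m$th root and restoring irregular $\omega$ proves the lemma. □

### B.2 Proof of Proposition 2

Condition on $\phi$, average over the seed, and absorb the scale $s$ into the processor. Let $\chi$ be any function of the view and one raw feature column $j_0$, with $\|\chi\|\le1$. We show that $\mathbb E[Y_{\rm q}\chi\mid\theta]$ has $L^m$ norm at most $\Delta$.

**Fresh features.** Let $\omega$ contain the latent inputs and $f_0$. By (4), Lemma 10 applies to $h=Y_{\rm q}\chi$. In the replaced table, condition on everything except $U_{\rm q}$. Then $\chi=\chi_0+\chi_1f_{j_0}(U_{\rm q})$, with $\|\chi_0\|,\|\chi_1\|\le1$. The conditional mean of $Y_{\rm q}\chi$ is

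$$\chi_0\langle f_0,1\rangle+\chi_1\langle f_0,f_{j_0}\rangle,$$

whose expected norm is at most $2\alpha^{1/4}$ by (5). The required norm is thus at most $\min\{1,6D^2\alpha^{1/4}\}\le\Delta$.

**Shared features.** The required second moment equals $\mathbb E[Y_{\rm q}Y_{\rm q}'\langle\chi,\chi'\rangle]$ for two episodes with common features. They form one table with $2n+2$ rows. Apply Lemma 10 with $m=2$ to this scalar integrand, and condition as above in the replaced table. The second moment is at most $6D^2\alpha^{1/4}\le\Delta^2$.

Finally, apply this bound to $\chi=F$, to $\chi=v/\Gamma$, and to each column $\chi=(\sqrt D/\Gamma)\sum_i\delta_iX_{ij_0}$. The triangle inequality in $L^{m/2}$ bounds the squared $L^m$ norm of the mean update by $\Gamma^2\Delta^2+D(\Gamma^2/D)\Delta^2\le(2\Gamma\Delta)^2$. □

## C OUTCOME TRAINING

### C.1 Centred fluctuations cannot concentrate the parameters

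Let $\gamma$ be standard Gaussian measure. Function norms in this appendix are in $L^2(\gamma)$.

**Lemma 11.** *Let $z_0\sim\gamma$ and $z_{t+1}=\sqrt{1-\kappa_t}\,z_t+\sqrt{\kappa_t}\,\zeta_t$, where $0<\kappa_t\le1$ and $\kappa_{t+1}\le8\kappa_t$. Given the past, suppose $\zeta_t$ has mean zero and density $1+q_{t,z_t}$ relative to $\gamma$, with $\|q_{t,z}\|\le1/12$ for all $t,z$. Then $z_t$ has a density $p_t$ relative to $\gamma$, and for every $T$,*

$$\sum_{t\le T}\kappa_t\|p_t\|^2\le2\sum_{t\le T}\kappa_t.$$

*Proof.* The transition operator is $P_t+E_t$. Here $P_t$ multiplies Hermite degree $\ell$ by $(1-\kappa_t)^{\ell/2}$, and

$$E_th(z)=\int h\big(\sqrt{1-\kappa_t}\,z+\sqrt{\kappa_t}\,\zeta\big)\,q_{t,z}(\zeta)\,d\gamma(\zeta).$$

Since $q_{t,z}$ is orthogonal to constant and linear functions, only degrees at least two in $\zeta$ contribute.

Write $h=\sum_\ell h_\ell$ for the Hermite decomposition. Replacing $\zeta$ by an $x$-correlated copy gives two values of $h$ with mean product $\sum_\ell(1-\kappa_t+\kappa_tx)^\ell\|h_\ell\|^2$. The coefficient of $x^j$ is the energy in $\zeta$-degree $j$, averaged over $z$. Cauchy–Schwarz therefore yields

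$$\|E_th\|^2\le\frac1{144}\sum_\ell\Pr\big(\mathrm{Bin}(\ell,\kappa_t)\ge2\big)\|h_\ell\|^2\le\frac1{144}\|S_th\|^2,$$

where $S_t$ multiplies degree $\ell$ by $\min\{1,\ell\kappa_t\}$. Hence $E_t=C_tS_t$ for an operator of norm at most $1/12$. Taking adjoints shows inductively that $p_t$ exists in $L^2$, and

$$p_{t+1}=P_tp_t+S_tg_t,\qquad p_0=1,\qquad\|g_t\|\le\|p_t\|/12.$$

Fix $\ell\ge1$ and put $x_j=\ell\kappa_j/2$. Unrolling the recursion gives

$$\|(p_s)_\ell\|\le\sum_{t<s}k(s,t)\|(g_t)_\ell\|,\qquad k(s,t)=\min\{1,2x_t\}\exp\Big(-\sum_{t<j<s}x_j\Big).$$

Since $\min\{1,2x\}\le3(1-e^{-x})$, telescoping gives $\sum_{t<s}k(s,t)\le3$. Using $\kappa_s\le8\kappa_{s-1}$, we also have

$$\sum_{s>t}\kappa_sk(s,t)\le8\kappa_t+16\kappa_t\sum_{i>t}x_i\exp\Big(-\sum_{t<j\le i}x_j\Big)\le24\kappa_t.$$

The last sum is at most one because it is a lower Riemann sum for $\int_0^\infty e^{-x}dx$. Apply Cauchy–Schwarz with these two bounds and sum over $\ell$:

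$$\sum_{s\le T}\kappa_s\|p_s-1\|^2\le72\sum_{t\le T}\kappa_t\|g_t\|^2\le\frac12\sum_{t\le T}\kappa_t\|p_t\|^2.$$

Substituting $\|p_s-1\|^2=\|p_s\|^2-1$ proves the claim. □

### C.2 Proof of Theorem 3

Condition on the features if they are shared. Define a centred chain $\bar\theta_t$ by subtracting $M_t(\bar\theta_t)$ from each $g_{t,k}$ in (1). Then $z_t=\bar\theta_t/s_t$ has the form in Lemma 11, with

$$\zeta_t=\xi_t+u,\qquad u=\frac1{b\sigma}\sum_k(g_{t,k}-M_t).$$

We check the density condition. Put $\nu=4\Gamma^2/(b\sigma^2)\le1/25$. For independent centred Hilbert-space vectors with norms at most $c_k$, the norm of their sum exceeds $x$ with probability at most $2\exp(-x^2/(2\sum_kc_k^2))$ (Pinelis, 1994, Theorem 3.5). Thus $\Pr(\|u\|^2>y)\le2e^{-y/(2\nu)}$. For a conditionally independent copy $u'$, the Gaussian shift identity and Hoeffding's lemma give

$$\|q_{t,z}\|^2=\mathbb Ee^{\langle u,u'\rangle}-1\le\mathbb Ee^{\nu\|u'\|^2/2}-1\le\frac{2\nu^2}{1-\nu^2}<\frac1{144}.$$

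The schedule assumptions give $\kappa_{t+1}\le4(4/3)^2\kappa_t\le8\kappa_t$, so Lemma 11 applies.

Couple the two chains by using the same minibatch while they agree, and coupling their Gaussian noises maximally. They separate at step $t$ with conditional probability at most $\|M_t(\bar\theta_t)\|/\sigma$. Put $h_t(z)=|J(s_tz)|+\|M_t(s_tz)\|/\sigma$. Since $|J|\le1$,

$$\mathbb E\max_{t\le T}|J(\theta_t)|\le\sum_{t\le T}\|p_t\|\|h_t\|\le\Big(2\sum_{t\le T}\kappa_t\Big)^{1/2}\Big(\sum_{t\le T}\frac{\|h_t\|^2}{\kappa_t}\Big)^{1/2}.$$

Average over any shared features using Jensen's inequality. Proposition 2 bounds the root mean square of $h_t$ by $\Delta(1+2\Gamma/\sigma)\le1.2\sqrt b\,\Delta$. The result is at most $1.2(T+1)\sqrt{2bQ}\,\Delta$, which proves the theorem. □

## D LANGEVIN DYNAMICS

*Proof of Theorem 6.* Write $R=1-2J+R_0$, where $R_0=\mathbb EF^2$. The head assumption and $\|\nabla F\|\le\Gamma$ give $0\le R_0\le\Gamma^2\|a\|^2$.

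Let $\bar\theta_t$ solve (2) with $R_0$ in place of $R$, from the same initial law $\mu_0$. With $\gamma_s=\mathcal N(0,s^2I)$, the finite measure $e^{-R_0/\tau}\gamma_s$ is invariant for this process. Put $\Xi=(s/s_a)^p$. The condition on $s_a$ gives

$$\mu_0\le\Xi\,e^{-\Gamma^2\|a\|^2/\tau}\gamma_s\le\Xi\,e^{-R_0/\tau}\gamma_s.$$

Markov evolution preserves inequalities between measures. Hence the law of $\bar\theta_t$ is at most $\Xi\gamma_s$ at every time. The choice of $m$ gives $\Xi^{1/m}\le\alpha^{-1/16}$. By Jensen's inequality and Proposition 2,

$$\mathbb E|J(\bar\theta_t)|\le3D\alpha^{1/16},\qquad\mathbb E\|\nabla J(\bar\theta_t)\|^2\le(6\Gamma D\alpha^{1/16})^2.$$

The two drifts differ by the bounded field $2\nabla J$. By Girsanov's theorem, the relative entropy of the path law of $\bar\theta$ with respect to that of $\theta$ is $\tau^{-1}\int_0^t\mathbb E\|\nabla J(\bar\theta_u)\|^2du$. Pinsker's inequality then gives

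$$\mathbb E|J(\theta_t)|\le3D\alpha^{1/16}\big(1+\Gamma\sqrt{2t/\tau}\big).$$

The theorem follows from $R\ge1-2|J|$. □

## E INFERENCE FROM PAIRWISE DISTANCES

*Proof of Proposition 7.* Let $\rho_{ik}$ be the Hamming distance between tokens $i$ and $k$. The statistic $\|W(X_i-X_k)\|^2/(4s_0^2d)$ has law $\rho_{ik}\chi_d^2/d$. If every distance is at most $\bar\rho$, rounding recovers them all except with probability $2(n+1)^2e^{-d/(32\bar\rho^2)}$.

Put $\widetilde U_i=U_i+U_1$ and $N=GG^\top$ over $\mathbb F_2$. The distances determine

$$B_{ik}:=\widetilde U_iN\widetilde U_k^\top=(\rho_{i1}+\rho_{k1}-\rho_{ik})/2\pmod2.$$

Define the observed bits $\ell_i=\langle z,\widetilde U_i\rangle$ by $Y_iY_1=(-1)^{\ell_i}$. The processor solves

$$\sum_{k=2}^nB_{ik}c_k=\ell_i,\qquad 2\le i\le n.$$

It outputs $Y_1(-1)^{\sum_kB_{{\rm q}k}c_k}$ if a solution exists, and zero otherwise.

The vectors $\widetilde U_2,\dots,\widetilde U_n$ span $\mathbb F_2^r$ except with probability $2^{r-n+1}\le1/32$. When they do, the system is equivalent to $N\sum_kc_k\widetilde U_k^\top=z$. It is then solvable exactly when $z\in\mathrm{im}\,N$, and every solution gives the correct label.

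It remains to bound that probability. The event $Ne_1=0$ requires the first row of $G$ to have even weight and be orthogonal to the other rows. Its probability is at most $2^{-D}+2^{-r}$. By invariance of $G$ under invertible row operations, the same bound holds for every nonzero vector. Thus $\mathbb E|\ker N|\le3$, and Jensen's inequality gives

$$\Pr(z\in\mathrm{im}\,N)=\mathbb E|\ker N|^{-1}\ge1/3.$$

Take $\bar\rho=D$, and choose $C$ so that rounding fails with probability at most $1/50$. The advantage is at least $31/96-1/32-2/50>1/4$.

For the canonical embedding, $N=I$ and $\bar\rho=r$. Errors arise only from failure to span or to round, which gives the second claim. □

## F PROCESS SUPERVISION

### F.1 Proof of Theorem 8

**Identifying the transition.** Every score is linear in $\theta$. All targets are realised by $\theta^\star=([I_d\ 0],-e_1,A^\star)$, where $A^\star$ holds the coefficients of (3). The loss of an episode is therefore $\frac12(\theta-\theta^\star)^\top H(\theta-\theta^\star)$. There are at most $(n_0+1)(d+1)^2$ scores, each with a feature vector of squared norm at most $P$. Hence

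$$0\preceq H\preceq\Lambda I,\qquad\Lambda=(n_0+1)(d+1)^2P.$$

The inputs $U_1,U_2$ are linearly independent with probability at least $3/8$. Given this event, $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent uniform sign vectors. The blocks of $\mathbb EH$ for $W$ and $u$ are thus at least $\frac38I$.

With conditional probability $1/2$, also $v_{11}=-1$, so the first pivot is support one. The pair $(v_2,\pi)$ is then uniform, and its monomials are orthonormal. The block for $A$ is at least $\frac3{16}I$. Since $H$ is block diagonal, $\mathbb EH\succeq\frac3{16}I$.

The error $\varepsilon_t=\theta_t-\theta^\star$ obeys $\varepsilon_{t+1}=(I-\eta H_t)\varepsilon_t+\eta\sigma\xi_t$. For $\eta\le1/\Lambda$ we have $(I-\eta H_t)^2\preceq I-\eta H_t$. The entries of $\theta^\star$ have magnitude at most one, so

$$\mathbb E\|\varepsilon_T\|^2\le e^{-3\eta T/16}(s_0^2+1)P+\tfrac{16}3\eta\sigma^2P.$$

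Choose

$$\eta=\min\Big\{\frac1\Lambda,\frac{\epsilon}{48\sigma^2P^2}\Big\},\qquad T=\Big\lceil\frac{16}{3\eta}\log\frac{8(s_0^2+1)P^2}{\epsilon}\Big\rceil.$$

Markov's inequality gives $\|\varepsilon_T\|\le1/(2\sqrt P)$ with probability at least $1-\epsilon$. On this event, every score is within $1/2$ of its target on every sign input.

**Autonomous execution.** Each sampled bit then violates its rule with probability at most $e^{-\beta/2}$. If some support has $v_{i1}=-1$, attention selects such a support except with probability $ne^{-\beta}$. A union bound makes the total failure probability at most $(n+1)(d+1)^2e^{-\beta/2}$.

Except with probability $2^{r-n}+2^{r-d}$, the supports span the latent space and the first $d$ columns of $G$ have rank $r$. The label bit is then a linear function of the first $d$ feature bits, and the query's features lie in the span of the supports' features.

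Read the states as binary rows and undo the shift in (3). Round $t$ adds the selected row to every row with a one in coordinate $t$. This is one linear map applied to all rows, so it preserves the span relation between feature parts. If some support has a one in coordinate $t$, the round clears that coordinate. Otherwise the query also has a zero there, and nothing changes.

After $d$ rounds, the query's feature part is zero. Its row is the initial query row plus a sum of original support rows, whose features must therefore sum to the query's. By linearity, its final bit is the query label. An incorrect sign costs four in squared loss, which proves the bound. □

### F.2 Proof of Corollary 9

The network accesses the features only through $WX_i$, so it is a processor in the sense of Section 3.2. In the norm of Definition 1, reading one token or sampling one updated bit contributes at most $\beta\sqrt P$ to the policy-gradient direction. Each attention choice contributes at most $2\beta\sqrt P$. The direction is thus admissible with $\Gamma=\beta(n+1)(d+1)^2\sqrt P$.

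Set $\sigma=10\Gamma$, and take $\eta$ from Theorem 8 with $\epsilon=0.01$. That theorem gives the first claim. For sufficiently large $C$, condition $(\mathrm W_2)$ holds with $\alpha=(2r+1)2^{-r}$. Since $Q\le T+1$, Theorem 3 bounds the expected advantage of outcome training by $\mathrm{poly}(r)(T+1)^{3/2}2^{-r/8}$. This is $2^{-\Omega(r)}$ for all $T\le2^{r/24}$. □
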